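# R2-PP: Recursive Reasoning with Private Payoffs for No-Regret Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The R2-B2 algorithm of Dai et al. (2020) lets one Bayesian optimization agent anticipate another by simulating it. This requires the other agent's level of reasoning and every payoff it has observed. We study what is possible when only actions are observed. Our games are finite, with Gaussian noise and commonly known kernels and noise levels. Payoff functions are either independent Gaussian process samples or fixed functions of bounded RKHS norm.

We first show that R2-B2 needs its assumption. For every large horizon $T$, there is a $2\times2$ game in which every algorithm has linear best-response regret against a level-1 R2-B2 agent with private payoffs. We then construct a modified hierarchy, R2-PP, that uses no messages or shared randomness. Against any lower level $j\ge1$ of this hierarchy, with $j$ unknown, an agent attains an R2-B2-type bound against the best response in every round. The extra cost is nearly linear in the opponent's maximum information gain $\gamma$. Against an arbitrary algorithm from a known countable list, the agent best-responds to that algorithm's behavior strategy at extra cost $\tilde O(\sqrt{T\gamma})$. For suitable linear kernels, the prediction errors behind both costs are optimal up to logarithmic factors.

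## 1. Introduction

When several learning agents share an environment, each can gain by anticipating the others. Dai et al. (2020) formalized this for repeated games with unknown payoff functions. Their algorithm, R2-B2, combines Bayesian optimization (BO) with the cognitive hierarchy model (Camerer et al., 2004). Each agent models its payoff with a Gaussian process (GP) and ranks actions by the upper confidence bound GP-UCB (Srinivas et al., 2010). A level-$k$ agent computes what a level-$(k-1)$ opponent will do and responds to it.

That computation requires *perfect monitoring*: the agent must see all of the opponent's noisy payoffs. It must also know the opponent's level. Even level 1 needs the opponent's current mixed strategy, which for a learner such as GP-MW (Sessa et al., 2019) depends on its payoffs. In a general-sum game these quantities are usually private. Can an agent reason recursively from actions alone?

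This paper gives four results.

1. **R2-B2 itself can be unpredictable** (Theorem 1). With random search at level 0, observation noise alone can keep a level-1 agent unpredictable in a constant fraction of rounds. The example is a $2\times2$ game whose kernel depends on $T$.

2. **Any listed learner can be answered in distribution** (Theorem 2). Let the opponent run any algorithm from a known countable list. At extra cost $\tilde O(\sqrt{T\gamma})$, our agent does as well as a player who knows that algorithm and both payoff functions, but not the opponent's noise or random bits.

3. **A modified hierarchy can be answered action by action** (Theorem 3, our main result). In *Recursive Reasoning with Private Payoffs* (R2-PP), a level-$k$ agent competes with the best response to the realized actions of any level $1\le j<k$, without knowing $j$. For independent GP samples, the bound is that of R2-B2 times $(1-\epsilon)^{-1/2}$, plus $\tilde O(\gamma/\epsilon)$. With random search at level 0, computation is polynomial in real arithmetic and linear in $k$.

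4. **Both prediction costs are necessary** up to logarithms, for suitable linear kernels (Theorem 4).

The main idea is that an agent loses almost nothing by acting on $O(\gamma/\epsilon)$ linear summaries of its payoffs, whose coefficients depend only on the observed actions. Each unexpected action then reveals a linear inequality about those summaries, and a cutting-plane method allows few such surprises.

R2-PP also responds to a distribution over lower levels, an extension that Dai et al. left open. It handles any number of agents at any depth (Appendix B).

## 2. Background and Problem Formulation

Agents $\mathcal A$ (agent 1) and $\mathcal D$ (agent 2) have finite action sets $\mathcal X_1$ and $\mathcal X_2$. Let $\mathcal X=\mathcal X_1\times\mathcal X_2$ and $T\ge3$. In round $t\le T$, the agents simultaneously choose $z_t=(x_t,y_t)\in\mathcal X$. Both see $z_t$, but only agent $i$ sees
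$$o_{i,t}=f_i(z_t)+\sigma_i\zeta_{i,t},$$
where the $\zeta_{i,t}$ are independent standard Gaussians. A quantity is *public* if it is a function of the action history $h_t=(z_1,\dots,z_t)$. For a distribution $q$, we write $f(x,q)=\mathbb E_{y\sim q}f(x,y)$.

Agent $i$ has a kernel $\langle\phi_i(z),\phi_i(z')\rangle$, with $\phi_i(z)\in\mathbb R^{|\mathcal X|}$ and $\|\phi_i(z)\|\le1$. Its payoff function is $f_i=\langle\theta_i,\phi_i(\cdot)\rangle$. We consider two settings.

- **(G)** The $\theta_i$ are independent $\mathcal N(0,I)$ vectors, so the $f_i$ are independent GP samples.
- **(K)** The $\theta_i$ are fixed with $\|\theta_i\|\le B$, so the $f_i$ have norm at most $B$ in their reproducing kernel Hilbert spaces (RKHS). This includes constant-sum and common-payoff games.

The maximum information gain of agent $i$ is
$$\gamma_i=\max_{z_1,\dots,z_T}\tfrac12\log\det\Big(I+\sigma_i^{-2}\sum_t\phi_i(z_t)\phi_i(z_t)^\top\Big).$$
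Any upper bound may replace $\gamma_i$ in the algorithm and its guarantees, and we take $\gamma_i\ge1$. The horizon, kernels, noise levels and algorithm parameters are common knowledge.

We measure $\mathcal A$ by its *best-response regret*
$$R^*_T=\sum_{t=1}^T\Big[\max_x f_1(x,y_t)-f_1(x_t,y_t)\Big].$$
This upper-bounds external regret. It is the appropriate measure for recursive reasoning, since small external regret is attainable without predicting the opponent at all.

Under perfect monitoring, Dai et al. (2020, Theorem 3) give the bound
$$\sqrt{C_1T\beta^\circ_T\gamma_1},\qquad C_1=\frac{8}{\log(1+\sigma_1^{-2})},\qquad \beta^\circ_t=2\log\frac{|\mathcal X_1|t^2\pi^2}{3\delta}.\tag{1}$$
They state it for external regret, but in setting (G) their round-by-round argument also bounds $R_T^*$.

A randomizing opponent calls for a weaker benchmark. Its *behavior strategy* $q_t$ is the law of $y_t$ given $(f_1,f_2,h_{t-1})$. We set
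$$\bar R_T=\sum_{t=1}^T\Big[\max_x f_1(x,q_t)-f_1(x_t,q_t)\Big].$$

## 3. Recursive Reasoning with Private Payoffs (R2-PP)

### 3.1 R2-B2 Needs Perfect Monitoring

A level-1 R2-B2 agent maximizes the average of its GP-UCB, with parameter $\beta_t^\circ$, over the other agent's level-0 strategy. Random search is the uniform level-0 strategy. The following result is proved in Appendix C.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1)$. For every sufficiently large $T$, there is a $2\times2$ game in setting (G), with unit noise and kernels of rank at most two, such that if $\mathcal D$ uses level-1 R2-B2 against random search, then every algorithm for $\mathcal A$ has $\mathbb E R_T^*\ge cT$. This holds even if $\mathcal A$ knows $f_1$ and $\mathcal D$'s algorithm.*

In this game (1) is $O(\sqrt T\log T)$. The difficulty is that GP-UCB's exploration bonus keeps two actions nearly tied, so the latest noisy payoff can decide between them. A general guarantee on $R_T^*$ therefore requires a change to the hierarchy.

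### 3.2 Summarizing the Observed Payoffs

We drop the agent index in this subsection. Fix $\epsilon\in(0,1/2]$, and let $a_t=\phi(z_t)/\sigma$ and $V_t=I+\sum_{r\le t}a_ra_r^\top$. The agent holds unused information in a buffer $(P,\xi)$, initially zero. It releases one direction whenever the buffer contains more than an $\epsilon$ fraction of the information in that direction.

> **Algorithm 1: Summary update after round $t$**
>
> 1. Set $P\leftarrow P+a_ta_t^\top$ and $\xi\leftarrow\xi+a_to_t/\sigma$.
> 2. Let $\rho$ be the top eigenvalue of $V_t^{-1/2}PV_t^{-1/2}$. Let $e$ be a corresponding unit eigenvector, chosen by a fixed convention.
> 3. If $\rho>\epsilon$, record the direction $u=\sqrt\rho\,V_t^{1/2}e$ and the *summary* $s=\rho^{-1/2}e^\top V_t^{-1/2}\xi$. Then set $P\leftarrow P-uu^\top$ and $\xi\leftarrow\xi-su$.

The directions are public and the summaries are private. Let $U_t$ have as columns the directions recorded by round $t$, and let $\bar V_t=I+U_tU_t^\top$.

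**Lemma 1.**

*(a) At most $\min\{T,2\gamma/\epsilon\}$ summaries are recorded.*

*(b) For all $t$, we have $(1-\epsilon)V_t\preceq\bar V_t\preceq V_t$.*

*(c) Suppose the agent's actions are determined by the action history and its summaries. Then each new summary has law $\mathcal N(\langle u,\theta\rangle,1)$, conditionally on $\theta_1,\theta_2$, the other agent's noise and random bits, and the earlier summaries.*

The summaries thus behave like ordinary observations, and they retain almost all of the information.

Let $n=\lceil2\gamma/\epsilon\rceil$. Pad $U_t$ with zero columns to width $n$, and let $\mathbf s\in\mathbb R^n$ list all summaries, also padded with zeros. For $w\in\mathbb R^n$, define
$$\omega_t(z)=\|\phi(z)\|_{\bar V_{t-1}^{-1}},\qquad \alpha_t(z;w)=\phi(z)^\top\bar V_{t-1}^{-1}U_{t-1}w+\sqrt\beta\,\omega_t(z).\tag{2}$$
Then $\alpha_t(\cdot;\mathbf s)$ is the GP-UCB computed from the summaries recorded before round $t$. The function $w\mapsto\alpha_t(z;w)$ is public and affine.

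Let $\delta\in(0,1)$ and $\delta'=\delta/8$. We use these parameters:

| Setting | $\sqrt{\beta_i}$ | $F$ |
|---|---|---|
| (G) | $\sqrt{2\log(\lvert\mathcal X_i\rvert T/\delta')}$ | $\sqrt{2\log(\lvert\mathcal X\rvert/\delta')}$ |
| (K) | $B+\sqrt{2\gamma_i+2\log(1/\delta')}$ | $B$ |

We also set
$$L_i=\frac{F\sqrt T}{\sigma_i}+\sqrt{2\log(T/\delta')}+1,\qquad H=4F+2\sqrt{\beta_1},\qquad W_T=\sqrt{\frac{C_1T\beta_1\gamma_1}{1-\epsilon}}+1.$$

### 3.3 Recursive Reasoning Formalism

For each agent $i$ and level $j$, we define a public forecast $\psi^j_{i,t}$ of that agent's next action. Fix positive level weights $\pi_0,\pi_1,\dots$ with sum at most one, for example Poisson weights. We describe $\mathcal A$'s reasoning about $\mathcal D$. The reverse direction is symmetric.

#### 3.3.1 Level-$k=0$ Strategy

A level-0 agent runs any algorithm $a$ from a known countable list, with positive weights $\nu_a$ summing to one. The algorithm may use its own payoffs, the action history and private random bits. Random search, EXP3, GP-MW and the agent of Theorem 1 all qualify.

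Let $Q^a_g(h)$ be the probability that algorithm $a$, with payoff function $g$, produces $\mathcal D$'s actions in $h$ when $\mathcal A$'s actions are fixed to those in $h$. Averaging over the GP prior, define
$$\bar Q(h)=\sum_a\nu_a\,\mathbb E_{g\sim\mathrm{GP}}\,Q_g^a(h),\qquad \psi^0_{2,t}(y)=\frac{\bar Q(h_{t-1},y)}{\bar Q(h_{t-1})}.\tag{3}$$
We use the uniform distribution if the denominator vanishes. If the list contains only random search, the forecast is simply uniform.

#### 3.3.2 Level-$k\ge1$ Strategy

At level $k$, agent $\mathcal A$ weights the lower levels by how well they have predicted $\mathcal D$. Its belief is
$$b_t^k=\frac{\sum_{j<k}p_t^j\,\psi^j_{2,t}}{\sum_{j<k}p_t^j},\qquad p_t^j=\pi_j\prod_{r<t}\psi^j_{2,r}(y_r),\tag{4}$$
with $b_t^1=\psi^0_{2,t}$ in all cases. Its index is
$$I_t^k(x;w)=\mathbb E_{y\sim b_t^k}\,\alpha_{1,t}((x,y);w).$$

Each pair of an agent and a positive level has a *public guess* $v$ of that agent's summaries. The guess is maintained by Vaidya's cutting-plane method (Appendix A), with dimension $n_i$, box size $L_i$ and radius $1/T$.

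> **Algorithm 2: R2-PP for $\mathcal A$'s level-$k$ reasoning in round $t$**
>
> 1. *(Public)* Compute the *default action* $\hat x=\arg\max_xI_t^k(x;v)$, breaking ties in a fixed order. The forecast $\psi^k_{1,t}$ puts mass $1-1/T$ on $\hat x$ and spreads mass $1/T$ uniformly over $\mathcal X_1$.
> 2. *(Private)* Play $\hat x$ if $I_t^k(\hat x;\mathbf s)\ge\max_xI_t^k(x;\mathbf s)-1/T$. Otherwise play a maximizer of $I_t^k(\cdot;\mathbf s)$. After observing the round, run Algorithm 1.
> 3. *(Public)* If the affine function $w\mapsto I_t^k(x_t;w)-I_t^k(\hat x;w)$ has a nonzero gradient, pass that gradient to the cutting-plane method, which updates $v$.

Steps 1 and 3 are defined for every action history, whether or not the agent really reasons at that level. Either agent can therefore compute all forecasts, in increasing order of level. No round is set aside for signaling, since every action maximizes the agent's own index to within $1/T$.

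Our first guarantee concerns level-0 opponents. It and the next theorem are proved in Appendix D.

**Theorem 2.** *Assume (G) or (K). Suppose $\mathcal A$ uses R2-PP at any level $k\ge1$, and $\mathcal D$ runs algorithm $a$ from the level-0 list. With probability at least $1-\delta$,*
$$\bar R_T\le W_T+2H\sqrt{T\Big(\Gamma+\log\frac1{\pi_0\nu_a}+2\log\frac1{\delta'}\Big)}.$$
*Here $\Gamma=\gamma_2+B^2/2$ in (K), and $\Gamma=\gamma_2\big(1+4\log(T/\delta')\big)+2\log(1/\delta')$ in (G).*

The opponent need not be stable or rational. Its actions cannot reveal more about $f_2$ than its observations contain, and that information is controlled by $\gamma_2$.

Our main result concerns realized actions.

**Theorem 3.** *Assume (G) or (K). Suppose $\mathcal A$ and $\mathcal D$ use R2-PP at levels $k$ and $j$, where $1\le j<k$ and $\mathcal A$ does not know $j$. With probability at least $1-\delta$, both of the following hold.*

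*(a) $\mathcal D$ departs from its public default action in at most*
$$N=O\Big(\frac{\gamma_2}{\epsilon}\log\frac{\gamma_2L_2T}{\epsilon}\Big)$$
*rounds.*

*(b) The best-response regret of $\mathcal A$ satisfies*
$$R_T^*\le W_T+H\Big(N\log(T|\mathcal X_2|)+\log\frac4{\pi_j}\Big).$$

To compare this with (1), consider setting (G), where $\beta_1\le\beta_T^\circ$. Suppose $\gamma_1=\gamma_2=\gamma\le T^{1-c'}$ for some $c'>0$, and that $\log|\mathcal X|$ is polylogarithmic in $T$. Hold $\delta$, $j$ and the noise levels fixed. Taking $\epsilon=(\gamma/T)^{1/4}$ gives
$$R_T^*\le\sqrt{C_1T\beta_T^\circ\gamma}+\tilde O(T^{1/4}\gamma^{3/4})=(1+o(1))\sqrt{C_1T\beta^\circ_T\gamma}.$$
So the perfect-monitoring bound survives with its leading constant. The condition on $\gamma$ holds for the squared exponential and Matérn kernels considered by Dai et al.

**Computation.** In each round, a level-$k$ agent performs the public steps for at most $2k$ agent–level pairs. Given the level-0 forecasts, the cost is linear in $k$ and polynomial in $|\mathcal X|$, $\gamma_i/\epsilon$ and $\log(L_iT)$. Here real arithmetic and eigendecompositions are treated as exact. We do not claim that (3) can be computed efficiently for arbitrary lists.

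## 4. Lower Bounds and Discussion

The next result is proved in Appendix E. Both parts use unit noise and linear kernels with $\gamma_2=\frac d2\log(1+T/d)$.

**Theorem 4.** *Let $d\ge2$ divide $T$.*

*(a) There is a game in setting (G), and a fixed action sequence for $\mathcal A$, with the following property. If $\mathcal D$'s algorithm has expected best-response regret at most $T/100$, then every observer of the actions makes at least $d/(4\log_2(T+1))-1$ prediction errors in expectation. This holds even if the observer knows the algorithm and its random bits.*

*(b) Suppose also that $T\ge d^2$. There are kernels and one algorithm for $\mathcal D$ such that every algorithm for $\mathcal A$ has $\mathbb E\bar R_T\ge\sqrt{dT}/16$ in some game of setting (K) with $B=1$.*

By (a), no other choice of low-regret agents can improve the dependence on $\gamma_2$ in Theorem 3(a), for all kernels, by more than logarithmic factors. By (b), the same holds for the term $\sqrt{T\gamma_2}$ in Theorem 2.

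Theorem 3 requires the opponent to belong to the modified hierarchy. Theorem 1 shows that it cannot be extended to the original R2-B2 agents. As with R2-B2, we give no guarantee against an opponent at the same or a higher level.

## 5. Related Work

The closest work is Dai et al. (2020), whose optimistic regret argument we reuse. GP-MW (Sessa et al., 2019) needs only our feedback, but it controls external regret. Sessa et al. (2020) learn a fixed response function of an opponent who moves second. Blum and Dutz (2024) predict behaviorally biased opponents without seeing payoffs. We know of no earlier finite-time best-response guarantee against recursively reasoning BO agents with private payoffs.

Nested models of other agents appear in Gmytrasiewicz and Doshi (2005). Devaine et al. (2014) infer an opponent's level by Bayesian updating, and Kalanther et al. (2026) select among level-$k$ policies against unknown opponents. Basing all nested beliefs on public information follows the common-information approach of Nayyar et al. (2013).

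Theorem 2 is a merging argument in the tradition of Kalai and Lehrer (1993). Such arguments usually assume that beliefs give positive weight to the truth, as does the private-payoff analysis of Kang (2026). Foster and Young (2001) show that prediction can fail for rational agents who know their own payoffs. We obtain the required weight from the GP log-loss bound of Kakade et al. (2005), applied to data that the forecaster never sees.

Several ingredients of Theorem 3 have precedents. Releasing a direction when it crosses a threshold is used in distributed matrix tracking (Ghashami et al., 2014). Splitting a Gaussian observation into independent parts is known as data thinning (Neufeld et al., 2024). Infrequent UCB updates appear in Abbasi-Yadkori et al. (2011). Cutting planes were used for mistake bounds by Maass and Turán (1994), and for learning from observed choices by Gollapudi et al. (2021).

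Work on communication in bandits compresses payoffs for explicit transmission. Hanna et al. (2021) send a few bits per round, and Pavlovic et al. (2024) send $\tilde O(\gamma)$ real numbers. Our summaries are never transmitted.

## 6. Conclusion and Future Work

R2-B2 can lose its predictive power when payoffs are private. If agents act on a small number of summaries, recursive reasoning works from actions alone, against unknown lower levels, at an additive cost nearly linear in the information gain. Three questions remain open: whether Theorem 3 extends to non-Gaussian noise, whether it extends to correlated GP priors with logarithmic $\beta$, and which fixed kernels make the original R2-B2 agents predictable.

## A. More Background

We use the tail bound $\Pr(|Z|>r)\le e^{-r^2/2}$ for a standard Gaussian $Z$, and three published facts. We write $\Phi$ for the standard Gaussian distribution function and $\mathrm{TV}$ for total variation distance.

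**Fact 1** (Srinivas et al., 2010, Lemmas 5.3 and 5.4). For agent 1 and every action sequence,
$$\sum_t2\sqrt{\beta_1}\,\|\phi_1(z_t)\|_{V_{t-1}^{-1}}\le\sqrt{C_1T\beta_1\gamma_1}.$$

**Fact 2** (Abbasi-Yadkori et al., 2011, Theorem 2). Let $s_r=\langle u_r,\theta\rangle+\eta_r$, with $u_r$ predictable and $\eta_r$ conditionally standard Gaussian. Let $\bar V_t=I+\sum_{r\le t}u_ru_r^\top$ and $\bar\theta_t=\bar V_t^{-1}\sum_{r\le t}u_rs_r$. With probability at least $1-\delta'$, for all $t$,
$$\|\bar\theta_t-\theta\|_{\bar V_t}\le\|\theta\|+\sqrt{\log\det\bar V_t+2\log(1/\delta')}.$$

**Fact 3** (Vaidya, 1996; see Bubeck, 2015, Section 2.3). Let $0<r\le1\le L$. There is a deterministic method that maintains a point $v\in\mathbb R^n$ and updates it whenever it receives a nonzero vector $g$. Each such vector defines the *cut* $\{w:\langle g,w-v\rangle\ge0\}$ at the current point. After $N=O(n\log(2nL/r))$ cuts, no ball of radius $r$ inside $[-L,L]^n$ lies in all of them. Each update takes $\mathrm{poly}(n,\log(L/r))$ arithmetic operations.

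In Algorithm 2, the guess is frozen after $N$ cuts.

## B. Extension to Games Involving More than Two Agents

With $M$ agents, a level-$k$ agent forms the mixture (4) separately for each other agent and takes the product as its belief. In (2) and (3), the remaining agents are treated as one. At most $Mk$ public rules are simulated, because each agent has a single rule at each level. This avoids the growth in the number of possible level-$k$ behaviors described by Dai et al. (2020, Appendix B).

**Corollary 1.** *Assume (G) or (K) for all $M$ agents. Let agent 1 use level $k$, and let every other agent use an unknown level below $k$. Let $q_t$ be the product of the behavior strategies of the level-0 agents and the point masses at the realized actions of the other opponents. With probability at least $1-M\delta$,*
$$\sum_t\Big[\max_xf_1(x,q_t)-f_1(x_t,q_t)\Big]\le W_T+\sum_{i\ne1}E_i.$$
*Here $E_i$ is the term added to $W_T$ in Theorem 2 or Theorem 3(b), according to agent $i$'s level and with its parameters.*

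*Proof.* Lemmas 1 and 2 (Appendix D) apply with all other agents treated as one. The total variation distance between two product distributions is at most the sum of the distances between their factors. Appendices D.3 and D.4 bound each of these distances using only the rule of the agent concerned. The factorization in D.4 holds for any number of agents, and its Azuma step is needed at most once. A union bound completes the proof. ∎

## C. Proof of Theorem 1

**The game.** Let both action sets be $\{-1,1\}$. Let $\vartheta,\theta(1),\theta(-1)$ be independent standard Gaussians, and set
$$f_1(x,y)=\vartheta xy,\qquad f_2(x,y)=c_x\theta(y),\qquad c_1=1,\quad c_{-1}=-(1-2\eta).$$
Choose $\eta$ so that $\eta/(1-\eta)=\kappa\sqrt{\beta^\circ_T/T}$, where $\kappa=10^{-3}$. For large $T$, we have $c_x^2\in[1/2,1]$. We do not optimize constants.

Condition throughout on $\vartheta$ and on all of $\mathcal A$'s noise and random bits. Let $\mathcal G_t$ be generated by $\mathcal D$'s payoffs before round $t$. Then $x_t$, $y_t$ and $x_{t+1}$ are all $\mathcal G_t$-measurable.

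Let $m_t(y)$ and $p_t(y)$ be the posterior mean and precision of $\theta(y)$ after round $t$. Under random search, $c_x$ has mean $\eta$ and $|c_x|$ has mean $1-\eta$. Hence $y_t$ maximizes
$$J_t(y)=\lambda_tm_{t-1}(y)+p_{t-1}(y)^{-1/2},\qquad \lambda_t=\frac{\eta}{(1-\eta)\sqrt{\beta_t^\circ}}.$$
For $\sqrt T\le t\le T$, we have $\beta_t^\circ\ge\beta_T^\circ/2$, so $\kappa\le\sqrt T\lambda_t\le\sqrt2\kappa$. Write $G_t=J_t(y_t)-J_t(-y_t)\ge0$ for the gap.

Let $\mathcal E_t$ be the event that $|m_r(y)|\le2$ for all $r<t$ and both $y$. Each $m_r(y)$ is a martingale with second moment at most one. Doob's inequality therefore gives $\Pr(\mathcal E_t)\ge1/2$.

**The precisions are balanced.** Let $T/2\le t\le T$ and assume $\mathcal E_t$. The action $y$ with the larger precision has $p_{t-1}(y)\ge T/8$. It was therefore last played in a round $r\ge T/8-1\ge\sqrt T$. Since it was chosen in that round,
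$$p_{t-1}(-y)^{-1/2}\le p_{r-1}(-y)^{-1/2}\le\big(p_{t-1}(y)-1\big)^{-1/2}+6\kappa T^{-1/2}.$$
For large $T$, the two bonuses thus differ by at most $7\kappa T^{-1/2}$. Consequently both precisions lie in $[T/9,T]$, and
$$G_t\le13\kappa T^{-1/2}.\tag{5}$$

**The gap is often small.** Now let $T/2\le t<T$, and write $p=p_{t-1}(y_t)$ and $p'=p+c_{x_t}^2\le T$. The Gaussian posterior update gives
$$J_{t+1}(y_t)-J_{t+1}(-y_t)=G_t-d_t+w_tZ_t,\tag{6}$$
where $Z_t$ is standard Gaussian given $\mathcal G_t$, and
$$d_t=p^{-1/2}-p'^{-1/2}+(\lambda_t-\lambda_{t+1})\big(m_{t-1}(y_t)-m_{t-1}(-y_t)\big),\qquad w_t=\frac{\lambda_{t+1}|c_{x_t}|}{\sqrt{pp'}}.$$
Since $\lambda_t-\lambda_{t+1}\le2\lambda_t/(t\beta_t^\circ)=o(T^{-3/2})$, on $\mathcal E_t$ we have
$$\tfrac15\le T^{3/2}d_t\le14,\qquad \tfrac\kappa2\le T^{3/2}w_t\le13\kappa.$$
The gap $G_{t+1}$ is the absolute value of (6). Hence, on $\mathcal E_t$,
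$$\mathbb E[G_{t+1}\mid\mathcal G_t]\le|G_t-d_t|+w_t\le G_t-\tfrac1{10}T^{-3/2}+28T^{-3/2}\,\mathbf 1\{G_t\le d_t\}.$$
Multiply by $\mathbf 1_{\mathcal E_t}\ge\mathbf 1_{\mathcal E_{t+1}}$, take expectations and sum over $T/2\le t<T$. By (5),
$$28\sum_t\Pr(\mathcal E_t,\ G_t\le d_t)\ge\tfrac1{20}(T/2-1)-13\kappa T\ge T/100.$$

**Small gaps cause regret.** On $\mathcal E_t\cap\{G_t\le d_t\}$, we have $|G_t-d_t|/w_t\le28/\kappa$. By (6), each value of $y_{t+1}$ then has conditional probability at least $\Phi(-28/\kappa)$. The action $x_{t+1}$ is already determined, and one of the two values of $y_{t+1}$ gives it regret $2|\vartheta|$. Summing over $t$ and removing the conditioning proves the theorem. ∎

## D. Proof of Theorems 2 and 3

### D.1 Proof of Lemma 1

Let $(P_t,\xi_t)$ be the buffer at the end of round $t$.

**Part (b).** We show by induction that $0\preceq P_t\preceq\epsilon V_t$. We have $P_{t-1}\preceq\epsilon V_{t-1}\preceq\epsilon V_t$, and step 1 adds a matrix of rank one. By interlacing, at most one eigenvalue in step 2 exceeds $\epsilon$. Step 3 replaces that eigenvalue by zero, which completes the induction. Since $\bar V_t=V_t-P_t$, part (b) follows.

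**Part (a).** At most one summary is recorded per round. Since $V_t^{-1}\preceq V_{t-1}^{-1}$,
$$\operatorname{tr}(V_t^{-1}P_t)\le\operatorname{tr}(V_{t-1}^{-1}P_{t-1})+a_t^\top V_t^{-1}a_t-\epsilon\,\mathbf 1\{\text{a summary is recorded in round }t\}.$$
Moreover,
$$a_t^\top V_t^{-1}a_t=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}}.$$
Summing over $t$ bounds the number of summaries by $\epsilon^{-1}\log\det V_T\le2\gamma/\epsilon$.

**Part (c).** Let $\mathcal F_t$ be generated by $\theta_1,\theta_2$, all of the other agent's noise and random bits, and the summaries through round $t$. Then $z_{t+1}$ is $\mathcal F_t$-measurable. So are the decision to record a summary in round $t+1$ and its direction.

We show by induction that $\xi_t\sim\mathcal N(P_t\theta,P_t)$ given $\mathcal F_t$. After step 1 of round $t+1$, the buffer satisfies $\xi\sim\mathcal N(P\theta,P)$ given $\mathcal F_t$, because the new noise is independent. If nothing is recorded, the induction step is complete.

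Otherwise, put $g=\rho^{-1/2}V_{t+1}^{-1/2}e$. Then $s=g^\top\xi$, $Pg=u$ and $g^\top u=1$. Given $\mathcal F_t$, it follows that $s\sim\mathcal N(u^\top\theta,1)$ and $\operatorname{Cov}(\xi,s)=u$. The vector $\xi-su$ is therefore independent of $s$, with law $\mathcal N((P-uu^\top)\theta,P-uu^\top)$. This completes the induction and proves (c). ∎

### D.2 From Prediction to Regret

Write $b_t=b_t^k$ and $I_t=I_t^k$.

**Lemma 2.** *With probability at least $1-2\delta'$, for every round $t$ and every distribution $q$ on $\mathcal X_2$,*
$$\max_xf_1(x,q)-f_1(x_t,q)\le2\sqrt{\beta_1}\,\omega_t(x_t,q)+H\,\mathrm{TV}(q,b_t)+\frac1T.$$
*Moreover, $\sum_t2\sqrt{\beta_1}\,\omega_t(z_t)+1\le W_T$ always.*

*Proof.* Let $\bar\theta_t=\bar V_t^{-1}U_t\mathbf s$ and $\mu_t=\langle\bar\theta_{t-1},\phi_1(\cdot)\rangle$. We claim that with probability at least $1-\delta'$,
$$|f_1(x,b_t)-\mu_t(x,b_t)|\le\sqrt{\beta_1}\,\omega_t(x,b_t)\quad\text{for all }x,t.\tag{7}$$

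In (K), this follows from Lemma 1(c), Fact 2 and $\log\det\bar V_t\le2\gamma_1$.

In (G), condition on $\theta_2$ and on $\mathcal D$'s noise and random bits, all of which are independent of $\theta_1$. The actions and directions are then functions of earlier summaries. By Lemma 1(c) and Bayes' rule, the law of $\theta_1$ given the summaries before round $t$ is $\mathcal N(\bar\theta_{t-1},\bar V_{t-1}^{-1})$. So $f_1(x,b_t)$ is conditionally Gaussian with mean $\mu_t(x,b_t)$. Its standard deviation is at most $\omega_t(x,b_t)$, by the triangle inequality. A union bound over $x$ and $t$ gives (7).

Also, $\|f_1\|_\infty\le F$ with probability at least $1-\delta'$. Assume both events. For every $x$,
$$f_1(x,b_t)\le I_t(x;\mathbf s)\le I_t(x_t;\mathbf s)+\frac1T\le f_1(x_t,b_t)+2\sqrt{\beta_1}\,\omega_t(x_t,b_t)+\frac1T.$$
Thus the function $y\mapsto f_1(x,y)-f_1(x_t,y)-2\sqrt{\beta_1}\,\omega_t(x_t,y)$ has mean at most $1/T$ under $b_t$. Since $0\le\omega_t\le1$, its values lie in an interval of length $H$. Replacing $b_t$ by $q$ changes its mean by at most $H\,\mathrm{TV}(q,b_t)$.

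The last statement follows from Lemma 1(b) and Fact 1. ∎

### D.3 Theorem 3

**Part (a).** Here all objects belong to $\mathcal D$ at level $j$. With probability at least $1-\delta'$, we have $\|f_2\|_\infty\le F$. Every recorded direction then satisfies
$$\langle u,\theta_2\rangle^2\le\theta_2^\top(V_T-I)\theta_2\le TF^2/\sigma_2^2.$$
By Lemma 1, with probability at least $1-\delta'$, all summaries lie within $\sqrt{2\log(T/\delta')}$ of their means. On these two events, the ball of radius $1/T$ about $\mathbf s$ lies in $[-L_2,L_2]^{n_2}$.

Suppose $y_t$ differs from the default action $\hat y$, and let
$$D(w)=I_t^j(y_t;w)-I_t^j(\hat y;w).$$
Step 1 of Algorithm 2 gives $D(v)\le0$, and step 2 gives $D(\mathbf s)>1/T$. In particular, the gradient of $D$ is nonzero.

The matrix $(I+UU^\top)^{-1}U$ has operator norm at most $1/2$ for every $U$, so $D$ is 1-Lipschitz. Every $w$ in the ball therefore satisfies
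$$\langle\nabla D,w-v\rangle=D(w)-D(v)>0.$$
Thus each departure produces a cut containing the same ball, and no other round produces a cut. By Fact 3, there are at most $N$ departures.

**Part (b).** The product of the probabilities assigned by (4) telescopes, so
$$\prod_tb_t(y_t)\ge\pi_j\prod_t\psi^j_{2,t}(y_t).\tag{8}$$
By (a), the last product is at least
$$(1-1/T)^T(T|\mathcal X_2|)^{-N}\ge\tfrac14(T|\mathcal X_2|)^{-N}.$$
Hence
$$\sum_t\big(1-b_t(y_t)\big)\le-\sum_t\log b_t(y_t)\le N\log(T|\mathcal X_2|)+\log\frac4{\pi_j}.$$
Apply Lemma 2 with $q$ the point mass at $y_t$, for which $\mathrm{TV}(q,b_t)=1-b_t(y_t)$, and sum over $t$. The total failure probability is at most $4\delta'$. ∎

### D.4 Theorem 2

**Factorization.** Fix $f_1$, $f_2$ and an action history. The event that play produces this history is the intersection of two independent events, one for each agent's noise and random bits. Hence $x_t$ and $y_t$ are independent given $(f_1,f_2,h_{t-1})$, and
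$$q_t(y)=\frac{Q^a_{f_2}(h_{t-1},y)}{Q^a_{f_2}(h_{t-1})}.$$
Inequality (8) also holds for $j=0$. Together with (3), it gives
$$\sum_t\log\frac{q_t(y_t)}{b_t(y_t)}\le\log\frac1{\pi_0\nu_a}+\log\frac{Q^a_{f_2}(h_T)}{\mathbb E_gQ_g^a(h_T)}.\tag{9}$$

**The last term is at most $\Gamma$.** For the actions in $h_T$, consider the Gaussian density of $\mathcal D$'s payoff vector under $f_2$, and its average over the GP prior. Let $\ell$ be the logarithm of the ratio of the first to the second. The algorithm responds to a given payoff vector in the same way under both. Therefore
$$\frac{\mathbb E_gQ_g^a(h_T)}{Q^a_{f_2}(h_T)}=\mathbb E\big[e^{-\ell}\mid f_1,f_2,h_T\big].\tag{10}$$
In what follows, $a_t$, $V_t$, $o_t$ and $\zeta_t$ belong to $\mathcal D$.

In (K), completing the square in the prior average gives
$$\ell=\tfrac12\log\det V_T+\tfrac12\min_w\Big\{\|w\|^2+\sum_t\big(o_t/\sigma_2-\langle a_t,w\rangle\big)^2\Big\}-\tfrac12\sum_t\zeta_t^2.$$
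Taking $w=\theta_2$ shows that $\ell\le\gamma_2+B^2/2$ always. The claim follows from (10).

In (G), let $\hat\theta_{t-1}$ be the posterior mean from all of $\mathcal D$'s earlier payoffs. Set
$$v_t=1+\|a_t\|^2_{V_{t-1}^{-1}},\qquad e_t=\langle a_t,\theta_2-\hat\theta_{t-1}\rangle.$$
Writing the averaged density as a product of predictive densities gives
$$\ell=\sum_t\Big[\frac{\log v_t}2+\frac{(\zeta_t+e_t)^2}{2v_t}-\frac{\zeta_t^2}2\Big]\le\gamma_2+\sum_t\frac{\zeta_te_t}{v_t}+\sum_t\frac{e_t^2}{2v_t}.$$
Each of the following holds with probability at least $1-\delta'$.

- Given $h_t$ and $\mathcal D$'s earlier payoffs, $e_t\sim\mathcal N(0,v_t-1)$. Hence $e_t^2\le2(v_t-1)\log(T/\delta')$ for all $t$. Since $\sum_t(1-1/v_t)\le2\gamma_2$, this gives $\sum_te_t^2/v_t\le4\gamma_2\log(T/\delta')$.
- The Gaussian exponential martingale, conditional on $\theta_2$, gives $\sum_t\zeta_te_t/v_t\le\sum_te_t^2/(2v_t^2)+\log(1/\delta')$.
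- By the conditional Markov inequality, the right side of (10) is at least $\delta'e^{-\ell}$.

Together, these bound the last term of (9) by $\Gamma$.

**From likelihood to regret.** Put $\tau_t=\mathrm{TV}(q_t,b_t)$. We have
$$\sum_y\sqrt{q_t(y)b_t(y)}\le\sqrt{1-\tau_t^2}\le e^{-\tau_t^2/2}.$$
So $\prod_te^{\tau_t^2/2}\sqrt{b_t(y_t)/q_t(y_t)}$ has expectation at most one. By Markov's inequality and (9), outside a further event of probability $\delta'$,
$$\sum_t\tau_t^2\le\Lambda:=\Gamma+\log\frac1{\pi_0\nu_a}+2\log\frac1{\delta'}.$$
Thus $\sum_t\tau_t\le\sqrt{T\Lambda}$.

By the factorization, $\omega_t(x_t,q_t)-\omega_t(z_t)$ is a martingale difference bounded by one. Azuma's inequality bounds its sum by $\sqrt{2T\log(1/\delta')}\le\sqrt{T\Lambda}$, with probability at least $1-\delta'$.

Apply Lemma 2 with $q=q_t$, sum over $t$, and use $2\sqrt{\beta_1}\le H$. The total failure probability is at most $7\delta'$. ∎

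## E. Proof of Theorem 4

**Part (a).** Let $\mathcal X_1=\{1,\dots,d\}$ and $\mathcal X_2=\{-1,1\}$. Let $f_2(x,y)=y\,\theta(x)$ with $\theta\sim\mathcal N(0,I_d)$. Agent $\mathcal A$ cycles through its actions.

Let $m_x$ be $\mathcal D$'s majority action in the rounds with $x_t=x$. If $m_x\ne\operatorname{sgn}\theta(x)$, those rounds cost $\mathcal D$ regret at least $|\theta(x)|T/d$. The regret assumption therefore gives
$$\frac1d\sum_x\Pr\big(m_x\ne\operatorname{sgn}\theta(x)\big)\le\Pr(|Z|\le0.1)+\frac{10}{100}<\frac15.$$
By Fano's inequality and concavity of binary entropy, $\mathcal D$'s actions carry at least $d/4$ bits about the signs of $\theta$. This remains true conditionally on the random bits of $\mathcal D$ and the observer, which are independent of $\theta$.

Given those bits, the actions are determined by the set of rounds in which the observer errs. If there are $S$ such rounds, listing them with a terminator takes $S+1$ symbols from an alphabet of size $T+1$. Hence $(\mathbb ES+1)\log_2(T+1)\ge d/4$.

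**Part (b).** Let $\mathcal X_1=\{-1,1\}$ and $\mathcal X_2=\{1,\dots,d\}\times\{-1,1\}$. Set
$$f_1(x,(i,b))=xb,\qquad f_2(x,(i,b))=\theta(i).$$
Draw the $\theta(i)$ independently and uniformly from $\{-\Delta,\Delta\}$, where $\Delta=\frac12\sqrt{d/T}$. Then $\|\theta\|\le1$, since $T\ge d^2$.

Agent $\mathcal D$ cycles through $i$. It takes $b=1$ on its first visit to $i$, and afterwards takes $b$ to be the sign of its previous payoff at $i$. That payoff has not affected any earlier action. So after round $d$, the behavior strategy gives $b=1$ probability $\Phi(\theta(i))$. Playing $x\ne\operatorname{sgn}\theta(i)$ then costs $2(2\Phi(\Delta)-1)\ge\Delta$.

Flipping the sign of $\theta(i)$ changes the law of the whole interaction by Kullback–Leibler divergence at most $2\Delta^2T/d=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So $\mathcal A$ chooses the wrong sign with probability at least $1/4$ in each round. Averaged over $\theta$,
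$$\mathbb E\bar R_T\ge(T-d)\Delta/4\ge\sqrt{dT}/16.$$
Some fixed $\theta$ attains at least this average. ∎
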